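# A necessary and sufficient condition for strong convergence of a Halpern-type iteration with unbounded delays for generalized equilibrium problems, variational inequalities and infinitely many strict pseudo-contractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kangtunyakarn (2011) gave a Halpern-type iteration in Hilbert space for a common solution of generalized equilibrium problems and variational inequalities with inverse-strongly monotone operators, and of fixed point problems for infinitely many strict pseudo-contractions. We allow every operator in this iteration to use an arbitrary earlier iterate, with no bound on the delays. Suppose that the relaxed operators are averaged and that the weights of the three problem types stay away from zero. We prove that the iteration converges strongly to the common solution nearest to the anchor, for all solvable problems, if and only if two scalar sequences tend to zero: the anchoring coefficients and the weight of the starting point. For constant weights and order-preserving delays, explicit coefficients and logarithmic truncation of the infinite family give a residual of order $1/g$ after $g$ rounds of updates. As an application, deliberate delays yield a residual of the optimal order $1/n$ from $O(n)$ operator evaluations, although the family is infinite.

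**Keywords:** Halpern iteration, unbounded delays, generalized equilibrium problem, variational inequality, strict pseudo-contraction

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, $P_C$ is the metric projection, and $F(T)$ is the fixed point set of $T$. The generalized equilibrium problem for $\Theta:C\times C\to\mathbb R$ and $A:C\to H$ asks for a point of
$$EP(\Theta,A)=\{z\in C:\ \Theta(z,y)+\langle Az,y-z\rangle\ge0\ \ \forall y\in C\}.\tag{1.1}$$
For $\Theta=0$ this is the solution set $VI(C,A)$ of a variational inequality. For $\eta>0$, the mapping $A$ is *$\eta$-inverse-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\eta\|Ax-Ay\|^2$ on $C$. For $0\le\kappa<1$, a mapping $T:C\to C$ is a *$\kappa$-strict pseudo-contraction* if
$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2\qquad(x,y\in C).$$
Equivalently, $I-T$ is $\frac{1-\kappa}2$-inverse-strongly monotone.

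Halpern [1] studied the iteration $x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n$ and found the necessary conditions
$$\alpha_n\to0,\qquad\sum_n\alpha_n=\infty.\tag{1.2}$$
They suffice when $T$ is averaged [2, 3]. Kangtunyakarn [4, Theorem 3.1] considered the set
$$\mathfrak F=\bigcap_{j=1}^\infty F(T_j)\cap\bigcap_{i=1}^NEP(F_i,A_i)\cap\bigcap_{i=1}^NVI(C,A_i)$$
and the iteration
$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_n(a_nS_nx_n+b_nBx_n+c_ny_n).\tag{1.3}$$
Here $S_n$ nests the $\kappa_j$-strict pseudo-contractions $T_1,\dots,T_n$, the mapping $B$ composes projected forward steps, and $y_n$ averages equilibrium steps taken at $x_n$. That theorem gives $x_n\to P_{\mathfrak F}u$ under (1.2), if $\beta_n$ stays away from $0$ and $1$ and $a_n,b_n,c_n$ have positive limits. Its conditions on $S_n$ force $\sup_j\kappa_j<1/3$.

Other work has weakened control conditions of this kind; see Aoyama and Kimura [5] and, for nested mappings with very general weights, Sulaver [6]. Residual bounds of order $1/n$ for Halpern's iteration were proved in [7–9], and this order is optimal [10]. In all these results, each step computes its operator values afresh from the current iterate.

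Iterations that use outdated values have their own literature. Unbounded delays are classical for contractions in maximum norms [11]. In Hilbert space, Heaton and Censor [12] prove weak convergence under bounded delays. Combettes and Eckstein [13] also obtain strong convergence under bounded delays, by a Haugazeau-type method. Hannah and Yin [14] treat unbounded delays in coordinate updates, with delay-dependent steps and weak convergence. The accelerated method of Nguyen-Trung and Tran-Dinh [15] has a complexity that depends on the maximum delay.

Closest to our scheme are two methods that average stored operator values. Combettes and Glaudin [16] prove weak convergence when each operator is refreshed within a fixed number of steps. Mishchenko, Iutzeler and Malick [17] allow unbounded delays for proximal gradient steps in finite dimensions.

**Question.** What replaces (1.2) if every occurrence of $x_n$ in (1.3) may be replaced by an arbitrary earlier iterate?

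We first give the $S$-mapping of [4] one variable for each level. Let $\alpha_1^j+\alpha_2^j+\alpha_3^j=1$ with positive terms, and suppose that $\mu_j=\alpha_1^j+\alpha_2^j\le q<1$. The numbers $\sigma_j=\mu_1\cdots\mu_{j-1}(1-\mu_j)$ sum to $1$. For a bounded sequence $\xi=(\xi_j)$ in $C$, put
$$\begin{aligned}
U_{m,m+1}[\xi]&=\sum_{j>m}\sigma_j\xi_j\Big/\sum_{j>m}\sigma_j,\\
U_{m,k}[\xi]&=\alpha_1^kT_kU_{m,k+1}[\xi]+\alpha_2^kU_{m,k+1}[\xi]+\alpha_3^k\xi_k\qquad(k=m,\dots,1),\\
S_m[\xi]&=U_{m,1}[\xi],\qquad S_\infty[\xi]=\lim_{m\to\infty}S_m[\xi].
\end{aligned}\tag{1.4}$$
If every $\xi_j$ equals $x$, then $S_m[\xi]$ is the point $S_mx$ of [4].

Let $\mathcal J=\{*\}\cup\{-N,\dots,0\}\cup\mathbb N$. A *schedule* is any family of integers $1\le\tau_j(n)\le n$, where $j\in\mathcal J$ and $n\ge1$. Given $u,x_1\in C$, we define $v_n^i\in C$, $y_n$ and $x_{n+1}$ by
$$\begin{cases}
F_i(v_n^i,v)+\langle A_ix_{\tau_{-i}(n)},v-v_n^i\rangle+\dfrac1{r_i}\langle v-v_n^i,v_n^i-x_{\tau_{-i}(n)}\rangle\ge0\quad\forall v\in C,\\[1mm]
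y_n=\sum_{i=1}^N\delta_iv_n^i,\\[1mm]
h_n=\beta_nx_{\tau_*(n)}+a_nS_{m_n}[x_{\tau_1(n)},x_{\tau_2(n)},\dots]+b_nBx_{\tau_0(n)}+c_ny_n,\\[1mm]
x_{n+1}=\alpha_nu+(1-\alpha_n)h_n.
\end{cases}\tag{1.5}$$
The weights are now normalized by $\beta_n+a_n+b_n+c_n=1$. Write
$$w_{n,*}=\beta_n,\qquad w_{n,0}=b_n,\qquad w_{n,-i}=c_n\delta_i,\qquad w_{n,j}=a_n\sigma_j\quad(j\ge1).$$
For a real sequence $(s_k)$, set $\bar s_n=\sum_{j\in\mathcal J}w_{n,j}s_{\tau_j(n)}$. The *weight of the starting point* is the sequence
$$\pi_1=1,\qquad\pi_{n+1}=(1-\alpha_n)\bar\pi_n.\tag{1.6}$$

Under the standing assumptions of Section 2, the answer to the question is
$$\alpha_n\to0\quad\text{and}\quad\pi_n\to0.\tag{H}$$
Theorem 3.1 shows that (H) is necessary and sufficient for convergence on all solvable problems, whatever the schedule. Without delays, (H) is (1.2), and the theorem of [4] follows. Theorem 3.4 makes (H) explicit. Theorem 3.5 gives residual rates for constant weights and nondecreasing $\tau_j$. To our knowledge, neither the criterion nor these rates were known for unbounded delays. Our model averages outdated values; it does not cover the outdated coordinate corrections of [14, 15].

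## 2 Preliminaries

The following assumptions apply to (1.5) throughout.

**(S1)** For $1\le i\le N$ and $x,y,z\in C$, we have $F_i(x,x)=0$, $F_i(x,y)+F_i(y,x)\le0$ and $\limsup_{t\downarrow0}F_i(tz+(1-t)x,y)\le F_i(x,y)$, and $F_i(x,\cdot)$ is convex and lower semicontinuous. The mapping $A_i$ is $\eta_i$-inverse-strongly monotone, $r_i,\lambda_i\in(0,2\eta_i)$, $\delta_i>0$ and $\sum_i\delta_i=1$. With $G_i=P_C(I-\lambda_iA_i)$, the mapping $B$ is the $K$-mapping
$$B=(\nu_NG_N+(1-\nu_N)I)\cdots(\nu_1G_1+(1-\nu_1)I),$$
where $\nu_i\in(0,1)$ for $i<N$ and $\nu_N\in(0,1]$.

**(S2)** Each $T_j:C\to C$ is a $\kappa_j$-strict pseudo-contraction, $\bigcap_jF(T_j)\ne\emptyset$, $0<\alpha_1^j<(1-\kappa_j)\mu_j$ and $\mu_j\le q<1$.

**(S3)** We have $\alpha_n\in[0,1)$. The weights $\beta_n,a_n,b_n,c_n$ are nonnegative with sum $1$, and $\liminf_n\min\{a_n,b_n,c_n\}>0$. The depths $m_n\in\mathbb N\cup\{\infty\}$ tend to $\infty$.

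**Lemma 2.1** (known facts).

(a) [18, 19] *For each $x\in H$ there is exactly one $v=T^{F_i}_{r_i}x\in C$ with $F_i(v,y)+r_i^{-1}\langle y-v,v-x\rangle\ge0$ for all $y\in C$. The mapping $T^{F_i}_{r_i}$ is firmly nonexpansive.*

(b) [20] *Let $T:C\to C$ be nonexpansive. Then $F(T)$ is closed and convex, and it is nonempty if $C$ is bounded. If $p_k\rightharpoonup p$ and $p_k-Tp_k\to0$, then $p\in F(T)$. If finitely many nonexpansive mappings have a common fixed point, then a convex combination of them with positive weights fixes exactly their common fixed points.*

(c) [21] *If $\bigcap_iF(G_i)\ne\emptyset$, then $F(B)=\bigcap_iF(G_i)$.*

(d) [22] *Let $V_j:C\to C$ be nonexpansive with a common fixed point, and let $0<\mu_j\le q<1$. Put $W_{m,m+1}=I$ and $W_{m,k}=\mu_kV_kW_{m,k+1}+(1-\mu_k)I$. Then the pointwise limit $W=\lim_mW_{m,1}$ exists and $F(W)=\bigcap_jF(V_j)$.*

Put $J_i=T^{F_i}_{r_i}(I-r_iA_i)$. The definitions give $v_n^i=J_ix_{\tau_{-i}(n)}$, $F(J_i)=EP(F_i,A_i)$ and $F(G_i)=VI(C,A_i)$.

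The next notion extends averagedness to mappings of several variables.

**Definition 2.2.** Let $(w_j)$ be a probability vector on a countable index set, and let $\Phi$ map bounded families $\xi=(\xi_j)$ in $C$ to $H$. For two families $\xi,\xi'$, write
$$e_j=\xi_j-\xi_j',\qquad e=\Phi(\xi)-\Phi(\xi'),\qquad\Delta=\sum_jw_j\|e_j\|^2-\|e\|^2.$$
We call $\Phi$ *averaged with weights $w_j$ and constants $K_j\ge0$* if, for all $\xi,\xi'$,
$$\|e\|\le\sum_jw_j\|e_j\|\qquad\text{and}\qquad w_j\|e_j-e\|^2\le K_j\Delta\quad\text{for every }j.\tag{2.1}$$

The first inequality gives $\Delta\ge0$. For one variable, (2.1) describes the usual averaged mappings, and firmly nonexpansive mappings have constant $1$.

**Lemma 2.3.**

(a) *If $\Phi$ is averaged with constants $K_j$, and $V$ is an averaged mapping of one variable with constant $K$ defined on the range of $\Phi$, then $V\Phi$ is averaged with the same weights and constants $K_j+K$.*

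(b) *A finite convex combination $\sum_it_i\Phi_i$ of averaged mappings in disjoint sets of variables is averaged. The weights of $\Phi_i$ are multiplied by $t_i$, and its constants increase by $1$.*

(c) *The mean $\xi\mapsto\sum_jw_j\xi_j$ is averaged with constants $1$.*

*Proof.* The first inequality of (2.1) is immediate in each case.

For (a), let $f$ be the increment of $V\Phi$ and put $\Delta'=\|e\|^2-\|f\|^2$. Then
$$\sqrt{w_j}\,\|e_j-f\|\le\sqrt{K_j\Delta}+\sqrt{K\Delta'}\le\sqrt{(K_j+K)(\Delta+\Delta')}.$$

Part (c) follows from the identity $\Delta=\sum_jw_j\|e_j-e\|^2$ for a mean.

For (b), let $f_i$ and $\Delta_i$ be the quantities $e$ and $\Delta$ for $\Phi_i$. The same identity gives $\Delta=\sum_it_i(\Delta_i+\|f_i-e\|^2)$. If variable $j$ has weight $w_j$ and constant $K_j$ in $\Phi_i$, then, as in (a),
$$t_iw_j\|e_j-e\|^2\le t_i(K_j+1)(\Delta_i+\|f_i-e\|^2)\le(K_j+1)\Delta.\qquad\square$$

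**Lemma 2.4.** *The mappings $J_i$, $G_i$ and $B$ are averaged. The limit $S_\infty$ exists. For $1\le m\le\infty$, the mapping $S_m$ takes values in $C$ and is averaged with weights $\sigma_j$ and constants independent of $m$. If $p\in\bigcap_jF(T_j)$ and $\|\xi_j-p\|\le R$ for all $j$, then*
$$\|S_m[\xi]-S_{m'}[\xi]\|\le2Rq^m\qquad(m<m'\le\infty).\tag{2.2}$$
*The mapping $Sx=S_\infty[x,x,\dots]$ satisfies $F(S)=\bigcap_jF(T_j)$.*

*Proof.* If $A$ is $\eta$-inverse-strongly monotone and $0<r<2\eta$, then
$$\|x-y\|^2-\|(I-rA)x-(I-rA)y\|^2\ge r(2\eta-r)\|Ax-Ay\|^2,$$
so $I-rA$ is averaged. By Lemma 2.3(a), $J_i$ and $G_i$ are averaged. The choice $A=I-G_i$, $\eta=1/2$ handles the factors of $B$ with $\nu_i<1$, so $B$ is averaged too. The choice $A=I-T_j$ and (S2) show that
$$\widetilde T_j=I-(\alpha_1^j/\mu_j)(I-T_j)$$
is averaged, say with constant $\widetilde K_j$. It maps $C$ into $C$, and $F(\widetilde T_j)=F(T_j)$.

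We have $U_{m,k}[\xi]=\mu_k\widetilde T_kU_{m,k+1}[\xi]+(1-\mu_k)\xi_k$. By Lemma 2.3, $S_m$ is averaged with weights $\sigma_j$ and constants $1+\sum_{k<j}(\widetilde K_k+1)$ for every finite $m$.

All the points $U_{m,k}[\xi]$ lie in $C$ within distance $R$ of $p$. Thus $\|U_{m,m+1}[\xi]-U_{m',m+1}[\xi]\|\le2R$ for finite $m'>m$. Each of the $m$ outer levels multiplies this difference by at most $q$, which proves (2.2) for finite $m'$. Hence $S_\infty$ exists, and (2.1) and (2.2) pass to the limit. The last assertion is Lemma 2.1(d) with $V_j=\widetilde T_j$. $\square$

Define
$$\Phi_n(\xi)=\beta_n\xi_*+a_nS_{m_n}[\xi_1,\xi_2,\dots]+b_nB\xi_0+c_n\sum_{i=1}^N\delta_iJ_i\xi_{-i},\qquad Q_nx=\Phi_n(x,x,\dots).$$
Then (1.5) becomes
$$x_{n+1}=\alpha_nu+(1-\alpha_n)h_n,\qquad h_n=\Phi_n\big((x_{\tau_j(n)})_j\big).\tag{2.3}$$
For constant weights $\beta,a,b,c$, let $\Phi$ be the corresponding mapping of depth $\infty$, and let
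$$Qx=\Phi(x,x,\dots)=\beta x+aSx+bBx+c\sum_i\delta_iJ_ix.$$
We treat two cases together. The second does not require a common solution.

**Case I.** $\Omega:=\mathfrak F$ is nonempty.

**Case II.** The weights are constant, $m_n=\infty$ for all $n$, and $\Omega:=F(Q)$ is nonempty.

Put $\theta_n=q^{m_n}/(1-q)$, with $q^\infty=0$.

**Lemma 2.5.** *Property* (P1) *below always holds, and* (P2)–(P4) *hold in both cases.*

(P1) *$\Phi_n$ takes values in $C$ and is averaged with weights $w_{n,j}$ and constants $K_j$ independent of $n$. Moreover, $\sum_j\sup_nw_{n,j}<\infty$.*

(P2) *$\Omega$ is nonempty, closed and convex, and $\Omega\subset F(Q_n)$ for all $n$.*

(P3) *If $n_k\to\infty$, $p_k\in C$, $p_k\rightharpoonup p$ and $p_k-Q_{n_k}p_k\to0$, then $p\in\Omega$.*

(P4) *Suppose that the weights are constant and $(\theta_n)$ is nonincreasing. If $z\in\Omega$ and $\|\xi_j-z\|\le R$ for all $j$, then $Qz=z$ and*
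$$\|\Phi_n(\xi)-\Phi_{n+1}(\xi)\|\le2R(\theta_n-\theta_{n+1}),\qquad\|\Phi_n(\xi)-\Phi(\xi)\|\le2R\theta_n.$$

*Proof.* Lemmas 2.3 and 2.4 give (P1). In Case II we have $\Phi_n=\Phi$, and the remaining assertions follow from Lemma 2.1(b).

In Case I, every constituent mapping fixes $\mathfrak F$, so Lemma 2.1(b) gives (P2). For (P3), pass to a subsequence along which the weights converge to $(\beta,a,b,c)$. Then $a,b,c>0$. By (2.2), $Q_{n_k}$ converges uniformly on bounded sets to the corresponding $Q$. Lemmas 2.1(b), (c) and 2.4 give
$$p\in F(Q)=F(S)\cap F(B)\cap\bigcap_iF(J_i)=\mathfrak F.$$
Finally, (P4) follows from (2.2), because $q^m\le(q^m-q^{m'})/(1-q)$ for $m<m'$. $\square$

We also need a delayed form of Xu's lemma [23].

**Lemma 2.6.** *Let $\pi_n\to0$ and $s_n\ge0$. Suppose that for every $\varepsilon>0$ we have $s_{n+1}\le(1-\alpha_n)\bar s_n+\varepsilon\alpha_n$ for all large $n$. Then $s_n\to0$.*

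*Proof.* Every $\pi_k$ is positive, since $\alpha_n<1$. Suppose that the inequality holds for $n\ge n_0$, and put $M=\max_{k\le n_0}s_k/\pi_k$. If $s_k\le\varepsilon+M\pi_k$ for all $k\le n$, where $n\ge n_0$, then
$$s_{n+1}\le(1-\alpha_n)(\varepsilon+M\bar\pi_n)+\varepsilon\alpha_n=\varepsilon+M\pi_{n+1}.$$
By induction, $\limsup_ns_n\le\varepsilon$. $\square$

## 3 Main results

**Theorem 3.1.** *Assume* (S1)–(S3) *and Case I or Case II. Let the schedule be arbitrary.*

(a) *If* (H) *holds, then the sequence $\{x_n\}$ of* (1.5) *converges strongly to $z=P_\Omega u$. In Case I, $\{y_n\}$ and all the sequences $\{v_n^i\}$ also converge strongly to $z$.*

(b) *Conversely, fix the schedule and the scalar parameters. If $x_n\to P_\Omega u$ for all admissible $F_i,A_i,T_j,u,x_1$ on $H=C=\mathbb R$, then* (H) *holds.*

*Proof.* Assume (H). Steps 1–3 and the convergence of $\{x_n\}$ in Step 4 use only (2.3) and (P1)–(P3).

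**Step 1. Boundedness.** Let $R=\max\{\|u-z\|,\|x_1-z\|\}$. By (2.1) and (P2),
$$\|h_n-z\|\le\sum_jw_{n,j}\|x_{\tau_j(n)}-z\|.$$
Induction gives $\|x_n-z\|\le R$ and $\|h_n-z\|\le R$ for all $n$.

**Step 2. Two estimates.** Put $s_n=\|x_n-z\|^2$ and $\Delta_n=\bar s_n-\|h_n-z\|^2\ge0$. Expanding $s_{n+1}$ and using $(1-\alpha_n)^2\le1-\alpha_n$, we get
$$s_{n+1}\le(1-\alpha_n)\bar s_n+(1-\alpha_n)\big(2\alpha_n\langle u-z,h_n-z\rangle-\Delta_n\big)+\alpha_n^2R^2.\tag{3.1}$$
Apply (2.1) to $\xi=(x_{\tau_j(n)})_j$, first with $\xi'\equiv z$ and then with $\xi'\equiv h_n$. This gives
$$w_{n,j}\|x_{\tau_j(n)}-h_n\|^2\le K_j\Delta_n,\qquad\|h_n-Q_nh_n\|\le\sum_jw_{n,j}\|x_{\tau_j(n)}-h_n\|.\tag{3.2}$$
Thus $\Delta_n$ controls the distance from each delayed argument to $h_n$, regardless of the length of its delay.

**Step 3.** We show that, for every $\varepsilon>0$ and all large $n$,
$$2\alpha_n\langle u-z,h_n-z\rangle-\Delta_n\le\varepsilon\alpha_n.\tag{3.3}$$
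As in Maingé's method [24], we examine only the unfavourable indices. Suppose that (3.3) fails along a subsequence. Along it, $\alpha_n>0$,
$$\langle u-z,h_n-z\rangle>\varepsilon/2,\qquad\Delta_n\le2\alpha_nR^2\to0.$$
The $j$th term of the sum in (3.2) is at most $\sqrt{K_j\Delta_n}$, and also at most $2R\sup_kw_{k,j}$. By dominated convergence, $h_n-Q_nh_n\to0$ along the subsequence. By (P3), a weak cluster point $p$ of these $h_n$ belongs to $\Omega$. But $\langle u-z,p-z\rangle\ge\varepsilon/2$, which contradicts $z=P_\Omega u$.

**Step 4. Convergence.** By (3.1) and (3.3), $s_{n+1}\le(1-\alpha_n)\bar s_n+2\varepsilon\alpha_n$ for large $n$. Lemma 2.6 gives $x_n\to z$.

We also have $\pi_{n+1}\ge(1-\alpha_n)c_n\delta_i\pi_{\tau_{-i}(n)}$. Since every $\pi_k$ is positive, (H) and (S3) force $\tau_{-i}(n)\to\infty$. In Case I, therefore, $v_n^i=J_ix_{\tau_{-i}(n)}\to J_iz=z$, and $y_n\to z$.

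**Step 5. Necessity.** On $\mathbb R$, take $F_i=0$, $A_i=0$, $T_j=I$, $u=0$ and $x_1=1$. Then $\Omega=\mathbb R$ and $x_n=\pi_n$, so $\pi_n\to0$.

Now change $T_1$ to the zero mapping and take $u=x_1=1$. Then $\Omega=\{0\}$. Every $h_n$ is nonnegative, so $0\le\alpha_n\le x_{n+1}\to0$. $\square$

**Remark 3.2.** To recover [4, Theorem 3.1], take $\tau_j(n)=m_n=n$ and use as weights the numbers $\beta_n,\gamma_na_n,\gamma_nb_n,\gamma_nc_n$ of (1.3), divided by $1-\alpha_n$. The hypotheses $\alpha_1^j,\alpha_2^j>\sup_k\kappa_k$ of [4] imply the bounds on $\alpha_1^j$ in (S2). Also, $\pi_{n+1}=\prod_{k\le n}(1-\alpha_k)$. Condition (S2) can be met for any constants $\kappa_j<1$, even if $\sup_j\kappa_j=1$.

**Corollary 3.3.** *Assume* (S1)–(S3) *and* (H), *with constant weights and $m_n=\infty$. Then $\{x_n\}$ is bounded if and only if $F(Q)\ne\emptyset$.*

*Proof.* If $F(Q)\neq\emptyset$, apply Theorem 3.1. Conversely, let $\{x_n\}$ be bounded. Then $\{h_n\}$ is bounded by (2.1). Choose $\rho>\sup_n\max\{\|x_n-u\|,\|h_n-u\|\}$ and put $C_\rho=\{x\in C:\|x-u\|\le\rho\}$.

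Replacing $\Phi$ by $P_{C_\rho}\Phi$ leaves the iterates unchanged. By Lemmas 2.1(b) and 2.3(a), the new mapping satisfies (P1)–(P3) with $\Omega=F(P_{C_\rho}Q)$. Hence $x_n$ converges to a point $z=P_{C_\rho}Qz$ with $\|z-u\|<\rho$. For small $t>0$ the point $z+t(Qz-z)$ lies in $C_\rho$. Since $z$ is the point of $C_\rho$ nearest to $Qz$, this forces $Qz=z$. $\square$

Next we determine how much delay given coefficients tolerate, and which schedules admit suitable coefficients.

**Theorem 3.4.**

(a) *Let $\alpha_n\to0$. Let $d_n\ge0$ be integers such that $\sup_nd_n/n<1$ and $\alpha_n/(1+d_n)$ is nonincreasing. Then* (H) *holds for every schedule with $n-\tau_j(n)\le d_n$ if and only if*
$$\sum_n\frac{\alpha_n}{1+d_n}=\infty.$$

(b) *For given weights and a given schedule, coefficients satisfying* (H) *exist if and only if*
$$\lim_{n\to\infty}\sum_{j:\ \tau_j(n)=k}w_{n,j}=0\qquad\text{for every }k.\tag{3.4}$$
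*In that case one may take*
$$\alpha_n=\frac{\bar\pi_n}{1+\bar\pi_n}.\tag{3.5}$$
*Condition* (3.4) *holds whenever $\tau_j(n)\to\infty$ for each $j$.*

*Proof.* (a) Put $t_n=\alpha_n/(1+d_n)$, and choose an integer $M$ with $n-d_n\ge n/M$ for all $n$. By monotonicity,
$$\sum_{k=n-d_n}^nt_{Mk}\le\alpha_n\le\sum_{k=n-d_n}^nt_k.$$
The left inequality and $1-\alpha_n\le e^{-\alpha_n}$ give, by induction, $\pi_n\le\exp(-\sum_{k<n}t_{Mk})$ for every admissible schedule. If $\sum t_k=\infty$, then $\sum t_{Mk}=\infty$ by monotonicity, so $\pi_n\to0$.

Conversely, take $\tau_j(n)=n-d_n$ for all $j$, and put $\Lambda=(1-\sup_n\alpha_n)^{-1}<\infty$. Then $\pi_{n+1}\ge e^{-\Lambda\alpha_n}\pi_{n-d_n}$. The right inequality gives $\pi_n\ge\exp(-\Lambda\sum_{k<n}t_k)$. Thus $\pi_n\to0$ forces $\sum t_k=\infty$.

(b) Necessity follows from $\pi_{n+1}\ge(1-\alpha_n)\pi_k\sum_{j:\tau_j(n)=k}w_{n,j}$ and $\pi_k>0$.

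Now assume (3.4) and use (3.5). Then $\pi_{n+1}=\alpha_n=\bar\pi_n/(1+\bar\pi_n)$. Let $l=\limsup_n\pi_n\le1$. By (3.4), $\limsup_n\bar\pi_n\le l$, so $l\le l/(1+l)$ and $l=0$. The last assertion follows by dominated convergence. $\square$

For example, let $0<p\le1$ and $0\le s<1$. The coefficients $\alpha_n=(n+1)^{-p}$ tolerate all delays up to $\lfloor n^s\rfloor-1$ exactly when $p+s\le1$. The coefficients $\alpha_n=1/\log(n+2)$ tolerate all delays up to $\lfloor n/2\rfloor$. Rule (3.5) needs no advance knowledge of the delays, and it gives $\alpha_n=1/(n+1)$ when there are none.

We turn to rates. Call a schedule *order-preserving* if every $\tau_j(n)$ is nondecreasing in $n$, so that no argument is ever replaced by an older one. The delays may still be unbounded. We use two measures of progress. The first counts rounds of updates, like the epochs of [17]:
$$g_1=0,\qquad g_{n+1}=1+\min_jg_{\tau_j(n)}.$$
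The second is a weighted mean of the delays. For constant weights $w_j$, put
$$L_j(k)=k+1-\tau_j(k),\qquad D_n=\max_{k\le n}\sum_jw_jL_j(k)\big(1+\log L_j(k)\big).$$
Without delays, $g_{n+1}=n$ and $D_n=1$.

**Theorem 3.5.** *Assume* (S1)–(S3) *and Case I or Case II. Suppose that the weights are constant, the schedule is order-preserving, and $(\theta_n)$ is nonincreasing with $\theta_n\le\frac1{6(n+1)^2}$. Take $x_1=u$ and define the coefficients by*
$$\ell_1=0,\qquad\alpha_n=\tfrac23e^{-\bar\ell_n/2},\qquad\ell_{n+1}=\bar\ell_n+\alpha_n-\theta_n.\tag{3.6}$$
*Then, with $R=\operatorname{dist}(u,\Omega)$, we have for all $n\ge1$*
$$\|x_n-Qx_n\|\le\frac{8R}{g_n+3},\qquad\|x_{n+1}-Qx_{n+1}\|\le\frac{14RD_n}{n}.\tag{3.7}$$
*If also $\tau_j(n)\to\infty$ for each $j$, then* (H) *holds and $x_n\to P_\Omega u$ strongly.*

*Proof.* Let $z=P_\Omega u$ and $\phi_n=\frac32e^{\ell_n/2}$.

**Step 1. The scalar recursion.** We prove by induction that $\ell_n\ge0$ and $\phi_n\le n+1$. Suppose that this holds up to $n$. Then $\frac1{n+1}\le\alpha_n\le\frac23$, so $\theta_n\le\alpha_n^2/6$. With $t=\alpha_n/2\le1/3$,
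$$\log(1+t)\le t-t^2/3\le(\alpha_n-\theta_n)/2\le t\le\log(1+2t).$$
Since $\phi_{n+1}=\alpha_n^{-1}e^{(\alpha_n-\theta_n)/2}$, it follows that
$$\alpha_n^{-1}+\tfrac12\le\phi_{n+1}\le\alpha_n^{-1}+1.\tag{3.8}$$
This closes the induction. Moreover, $\alpha_n^{-1}\ge\min_j\phi_{\tau_j(n)}$. A second induction gives $\phi_n\ge(g_n+3)/2$ and
$$\alpha_n\le\frac2{g_{n+1}+2}.\tag{3.9}$$
As in Theorem 3.1, all the points $x_n$, $h_n$ and $Qx_n$ lie within distance $R$ of $z$.

**Step 2.** We show that
$$\ell_n\le\ell_{n+1},\qquad\|x_{n+1}-x_n\|\le2R(\ell_{n+1}-\ell_n).\tag{3.10}$$
For $n=1$, we have $\|x_2-x_1\|=\frac13\|h_1-u\|\le\frac23R$ and $\ell_2=\frac23-\theta_1\ge\frac13$.

Let $n\ge2$, and assume (3.10) for all smaller indices. Since $\tau_j(n-1)\le\tau_j(n)\le n$, the number $\chi=\bar\ell_n-\bar\ell_{n-1}$ is nonnegative. By (2.1), (P4) and the induction hypothesis,
$$\|h_n-h_{n-1}\|\le2R(\chi+\theta_{n-1}-\theta_n).$$
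From $\alpha_n=\alpha_{n-1}e^{-\chi/2}$ we get $0\le2(\alpha_{n-1}-\alpha_n)\le\alpha_{n-1}\chi$. Now
$$x_{n+1}-x_n=(\alpha_{n-1}-\alpha_n)(h_n-u)+(1-\alpha_{n-1})(h_n-h_{n-1}).$$
Hence $\|x_{n+1}-x_n\|\le2R\rho$, where
$$\begin{aligned}0\le\rho&:=\alpha_{n-1}-\alpha_n+(1-\alpha_{n-1})\chi+\theta_{n-1}-\theta_n\\&\le\chi-(\alpha_{n-1}-\alpha_n)+\theta_{n-1}-\theta_n=\ell_{n+1}-\ell_n.\end{aligned}$$

**Step 3. The first bound.** By (P4), (2.1) and (3.10),
$$\|h_n-Qx_{n+1}\|\le2R\theta_n+\sum_jw_j\|x_{\tau_j(n)}-x_{n+1}\|\le2R(\theta_n+\ell_{n+1}-\bar\ell_n)=2R\alpha_n.$$
Since $\|u-Qx_{n+1}\|\le2R$, we obtain
$$\|x_{n+1}-Qx_{n+1}\|\le2R\alpha_n(2-\alpha_n).\tag{3.11}$$
With $g=g_{n+1}$, (3.9) bounds the right side by $8R(g+1)/(g+2)^2\le8R/(g+3)$. For $x_1$, use $\|u-Qu\|\le2R$.

**Step 4. The second bound.** Fix $n$. Put $\varepsilon=1/(5D_n)\le1/5$ and $\psi_k=2\log(1+\varepsilon(k-1))$. We claim that $\ell_k\ge\psi_k$ for $k\le n+1$.

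Otherwise, let $k+1\le n+1$ be the first index where this fails, and put $X=1+\varepsilon k$. Then $\bar\ell_k\le\ell_{k+1}<2\log X$, so $\alpha_k>2/(3X)$. Since $\bar\psi_k\le\bar\ell_k$,
$$\psi_{k+1}-\bar\psi_k>\ell_{k+1}-\bar\ell_k=\alpha_k-\theta_k\ge\tfrac89\alpha_k>\frac{16}{27X}.$$
On the other hand, for $L=L_j(k)$ and $Y=X-\varepsilon L\ge1$ we have $\psi_{\tau_j(k)}=2\log Y$ and
$$X\log\frac XY=(Y+\varepsilon L)\log\Big(1+\frac{\varepsilon L}Y\Big)\le\varepsilon L\big(1+\log(1+\varepsilon L)\big)\le\varepsilon(1+\varepsilon)L(1+\log L).$$
Averaging over $j$ gives $X(\psi_{k+1}-\bar\psi_k)\le2\varepsilon(1+\varepsilon)D_n\le\frac{12}{25}<\frac{16}{27}$, a contradiction.

By the claim and (3.8), $\alpha_n^{-1}\ge\frac32(1+\varepsilon n)-1\ge3n/(10D_n)$. Thus (3.11) is at most $40RD_n/(3n)$.

**Step 5. Convergence.** Suppose that each $\tau_j(n)\to\infty$. If the nondecreasing sequence $\ell_n$ had a finite limit $\ell$, then $\bar\ell_n\to\ell$, and (3.6) would give $\ell=\ell+\frac23e^{-\ell/2}$. Hence $\ell_n\to\infty$, and $\alpha_n\to0$ by (3.8).

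For $0\le\ell'\le\ell$ we have $(1+\ell')^{-1}\le(1+\ell-\ell')/(1+\ell)$. So if $\pi_k\le(1+\ell_k)^{-1}$ for all $k\le n$, then
$$\pi_{n+1}\le(1-\alpha_n)\frac{1+\ell_{n+1}-\bar\ell_n}{1+\ell_{n+1}}\le\frac{1-\alpha_n^2}{1+\ell_{n+1}}.$$
By induction, $\pi_n\le(1+\ell_n)^{-1}\to0$. Theorem 3.1 now applies. $\square$

Step 2 adapts the estimate of consecutive differences used for undelayed iterations in [7, 9]. The sequence $\ell_n$ measures those differences in a way that survives delays. We do not claim that the constants in (3.7) are optimal.

## 4 Applications

The first $n$ steps of (1.3) use $n(n+1)/2$ evaluations of the mappings $T_j$. Truncation at logarithmic depth still uses order $n\log n$. Refreshing the deep levels less often makes the cost linear.

**Theorem 4.1.** *Assume* (S1), (S2) *and $\mathfrak F\ne\emptyset$, and take constant weights with $a,b,c>0$. Choose an integer $m$ with $q^m\le(1-q)/24$. Put $k_n=\lfloor\log_2n\rfloor$ and $m_n=m(k_n+1)$. For $k\ge0$ and $mk<j\le m(k+1)$, let $\tau_j(n)$ be the largest multiple of $2^{\min\{k,k_n\}}$ not exceeding $n$. Let all other arguments be undelayed, take $x_1=u$, and use* (3.6).

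*Then $x_n\to P_{\mathfrak F}u$ strongly, $F(Q)=\mathfrak F$, and*
$$\|x_{n+1}-Qx_{n+1}\|\le\frac{17\operatorname{dist}(u,\mathfrak F)}n.$$
*The first $n$ steps need at most $2mn$ evaluations of the mappings $T_j$ in total, and $n$ evaluations of each $G_i$ and $J_i$.*

*Proof.* Let $2^v$ be the largest power of $2$ dividing $n$. If $n=2^v$, then all $\tau_j(n)$ equal $n$, and $m_n=m(v+1)$. Otherwise $v<k_n=k_{n-1}$. In that case $\tau_j(n)=n$ for $1\le j\le m(v+1)$, while $\tau_j(n)=\tau_j(n-1)$ for larger $j$, so the deeper values in (1.4) can be reused.

Thus the schedule is order-preserving, and step $n$ needs $m(v+1)$ evaluations. The total over $n$ steps is $m\sum_{k\ge0}\lfloor n/2^k\rfloor\le2mn$.

Since $q^m\le1/24$ and $n+1\le2^{k_n+1}$, we have $\theta_n\le4^{-k_n}/24\le1/(6(n+1)^2)$. The levels $mk<j\le m(k+1)$ have $L_j(n)\le2^k$ and total weight at most $q^{mk}\le24^{-k}$. Therefore each $\tau_j(n)\to\infty$, and
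$$D_n\le1+\sum_{k\ge1}(1+k)12^{-k}=\frac{144}{121}.$$
Apply Theorem 3.5. The equality $F(Q)=\mathfrak F$ was shown in the proof of Lemma 2.5. $\square$

No deterministic method can improve the order of this bound in the number of evaluations. Indeed, if $F_i=0$, $A_i=0$ and $T_j=I$ for $j\ge2$, then $I-Q=a\alpha_1^1(I-T_1)$. For a nonexpansive $T_1$, the worst-case residual after $n$ evaluations is at least a constant times $\operatorname{dist}(u,F(T_1))/n$ [10].

Our second application is an anchored form of the composite iteration of [16], without its bound on the time between updates.

**Theorem 4.2.** *Let $V_0,\dots,V_N:H\to H$ be averaged, and let $w_1,\dots,w_N>0$ sum to $1$. Suppose that $Q=V_0\circ\sum_{i=1}^Nw_iV_i$ has a fixed point. For $\alpha_n\in[0,1)$, define*
$$x_{n+1}=\alpha_nu+(1-\alpha_n)V_0\Big(\sum_{i=1}^Nw_iV_ix_{\tau_i(n)}\Big),$$
*and form $\pi_n$ with the weights $w_i$. For any schedule,* (H) *implies $x_n\to P_{F(Q)}u$ strongly. If the schedule is order-preserving, $x_1=u$, and* (3.6) *is used with $\theta_n=0$, then the conclusions of Theorem 3.5 hold with $\Omega=F(Q)$.*

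*Proof.* By Lemmas 2.1(b) and 2.3, the mappings $\Phi_n(\xi)=\Phi(\xi)=V_0(\sum_iw_iV_i\xi_i)$ satisfy (P1)–(P4) with $\theta_n=0$. The convergence of $\{x_n\}$ in Theorem 3.1 and the proof of Theorem 3.5 use only these properties. $\square$

For example, let $V_0$ be the resolvent of a maximal monotone operator and let $V_i=I-rA_i$. After initialization, one may evaluate a single $A_i$ at each step, in any order in which every index recurs.

Finally, the iterates may be produced by a network in which no agent sees all the constraints. Network methods for common fixed points were studied in [25, 26]. Here we assume no bound on the delays or on the time between communications.

**Theorem 4.3.** *Let $V_1,\dots,V_M:C\to C$ be averaged, with $\Omega=\bigcap_iF(V_i)\ne\emptyset$. Let $(\omega_{ij})$ be an irreducible row-stochastic matrix, and let $\alpha_n\in[0,1)$. At step $n$, an agent $i(n)$ computes*
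$$x_{n+1}=\alpha_nu+(1-\alpha_n)V_{i(n)}\Big(\sum_{j=1}^M\omega_{i(n)j}\,x_{\tau_j(n)}\Big).$$
*Assume that, whenever $\omega_{i(n)j}>0$, either $\tau_j(n)=1$ or $x_{\tau_j(n)}$ was computed by agent $j$. Form $\pi_n$ with $w_{n,j}=\omega_{i(n)j}$. If* (H) *holds, then $x_n\to P_\Omega u$ strongly.*

*Proof.* Properties (P1) and (P2) hold, with $Q_n=V_{i(n)}$. So Steps 1 and 2 of Theorem 3.1 apply, and we keep their notation. Put $E_1=0$ and $E_{n+1}=(1-\alpha_n)\Delta_n$. Define a linear operator on sequences by $(\mathcal Lt)_1=0$ and $(\mathcal Lt)_{n+1}=(1-\alpha_n)\bar t_n$. We claim that, for every $\varepsilon>0$ and all large $n$,
$$2\alpha_n(1-\alpha_n)\langle u-z,h_n-z\rangle\le\varepsilon\alpha_n+\frac1M\sum_{l=0}^{M-1}(\mathcal L^lE)_{n+1}.\tag{4.1}$$

Suppose that this fails along a subsequence. Along it, $\langle u-z,h_n-z\rangle>\varepsilon/2$ and the sum in (4.1) tends to $0$. We may assume that $i(n)$ is constant along it.

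Let $\omega$ be the least positive entry of the matrix. Whenever $w_{k,j}>0$, we have $\pi_{k+1}\ge(1-\alpha_k)\omega\pi_{\tau_j(k)}$. Hence $\min\{\tau_j(k):w_{k,j}>0\}\to\infty$ as $k\to\infty$.

Fix an agent $i$. Choose a path $i(n)=j_0,\dots,j_l=i$ with $l<M$ and all $\omega_{j_rj_{r+1}}>0$. Put $k_0=n+1$ and $k_{r+1}=\tau_{j_{r+1}}(k_r-1)$. These indices tend to infinity. For large $n$, agent $j_r$ computed $x_{k_r}$, and
$$(\mathcal L^rE)_{n+1}\ge(\omega/2)^rE_{k_r}.$$
Thus $\Delta_{k_r-1}\to0$ for $0\le r\le l$. Since $x_k-h_{k-1}\to0$, the estimates (3.2) give $h_n-h_{k_l-1}\to0$ and $h_{k_l-1}-V_ih_{k_l-1}\to0$.

This holds for every $i$. By Lemma 2.1(b), every weak cluster point of the selected $h_n$ lies in $\Omega$. This contradicts $z=P_\Omega u$ and proves (4.1).

Now set
$$\tilde s=s+\frac1M\sum_{l=1}^{M-1}\sum_{r=0}^{l-1}\mathcal L^rE\ \ge\ s.$$
Telescoping gives
$$(I-\mathcal L)\tilde s=(I-\mathcal L)s+E-\frac1M\sum_{l=0}^{M-1}\mathcal L^lE.$$
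By (3.1) and (4.1), $\tilde s_{n+1}\le(\mathcal L\tilde s)_{n+1}+2\varepsilon\alpha_n$ for large $n$. Lemma 2.6 yields $\tilde s_n\to0$, and hence $s_n\to0$. $\square$
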